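# A short proof of the 2^n bound for minimal infeasible sets in convex integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract** A finite system of convex inequalities in $n$ variables with no integer solution contains a subsystem of at most $2^n$ inequalities with no integer solution. We give a short, self-contained proof of this known theorem. Requiring a weighted sum of squared constraint violations to be at least one at the integer points of a box gives a linear system in the weights. For an irreducible infeasible set of $r$ constraints, a vertex of this system makes at least $r$ distinct inequalities tight, while parity allows at most $2^n$.

**Keywords** Infeasibility · Convex integer programming · Doignon–Bell–Scarf theorem

## 1 Introduction

Let $f_0,f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex functions. They define the integer program

$$\text{minimize } f_0(x) \tag{1}$$

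$$\text{subject to: } x\in\mathcal G=\{x\in\mathbb Z^n \mid f_i(x)\le 0,\ i\in J=\{1,\dots,m\}\}. \tag{2}$$

The main theorem of Obuchowska [11, Theorem 4] states that if $\mathcal G$ is empty, then some set of at most $2^n$ constraints already has no integer solution. It is stated for *$\mathcal Q$-functions*. These are finite sums of terms $h(p(x))$, with $h$ convex and nondecreasing and $p$ convex and integer valued on $\mathbb Z^n$, subject to further conditions which ensure that integer minima are attained. Every $\mathcal Q$-function is convex, and convexity is all that our proof uses. The linear case is due to Bell [3] and Scarf [12], and the bound for arbitrary convex sets to Doignon [6]. Our contribution is therefore the proof, not the statement.

The number $2^n$ comes from a classical observation: among more than $2^n$ integer points, two have an integer midpoint. In a minimal infeasible system, each constraint has an integer point that violates it alone. The difficulty is that the midpoint of two such points may violate both of the corresponding constraints, so parity gives no immediate contradiction.

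The simplest earlier proof known to us is that of Bell, in the form given by Schrijver [13, Theorem 16.5]; see also [1, Sect. 2], [2, Sect. 2] and [4]. It overcomes the difficulty by rebuilding the system. After restricting to finitely many integer points, it

1. perturbs the right-hand sides to obtain an infeasible system of strict inequalities;
2. raises each right-hand side as far as infeasibility permits;
3. shows that each new constraint has a contact point, which lies on its boundary and strictly satisfies all the other constraints.

Parity is then applied to the contact points. The argument in [11] also perturbs the right-hand sides and constructs a new point for each constraint, relying on attainment theorems and on Helly's theorem. The approach of Hoffman [10] requires a reduction to lattice polytopes whose only integer points are their vertices (see [5, Sect. 2]).

Our objective is to dispense with these constructions. We keep the minimal subsystem, the finite set of points and the parity observation. In place of steps 1–3 we write down one linear system, with one unknown per constraint, and count equations at a vertex. No constraint is moved, and the points at which parity is applied need not be matched with constraints or compared with one another constraint by constraint. The only calculation is the expansion of a square.

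We have not found this argument in the literature, but its ingredients have precedents. The weighted sum of squared violations is the classical quadratic penalty function [8]. Treating "at least one on lattice points" as a linear system in the coefficients of a quadratic form, and passing to a vertex, is the idea behind Voronoi's perfect forms and the Ryshkov polyhedron [14]. An inhomogeneous version concerns empty ellipsoids [7], for which the parity bound of $2^n$ boundary lattice points is classical. For linear systems in real variables, Gleeson and Ryan [9] relate minimal infeasible subsystems to the vertices of a different polyhedron of multipliers.

Section 2 proves the elementary fact about vertices that we need. Section 3 proves the main theorem and then recovers Theorems 5 and 6 of [11].

## 2 Auxiliary result

An inequality is *tight* at a point if it holds there with equality. The following lemma is a weak form of the textbook fact that a nonempty polyhedron containing no line has a vertex [13, Chap. 8]. We include the usual proof.

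**Lemma 1** *Let $P\subset\mathbb R^r$ be the solution set of finitely many inequalities of the form $\langle a,\lambda\rangle\ge1$. If $P$ is nonempty and contains no line, then at some point of $P$ at least $r$ inequalities with distinct coefficient vectors $a$ are tight.*

*Proof* Discard repeated inequalities, and choose $\lambda\in P$ at which as many as possible are tight. If there are fewer than $r$, they all stay tight along some line through $\lambda$. This line meets $P$ in a closed interval other than the whole line. At an endpoint of the interval a further inequality is tight, contrary to the choice of $\lambda$. □

## 3 The theorem of Doignon, Bell and Scarf for convex integer systems

A set of constraints is an *irreducible integer infeasible subset* if it has no integer solution, while each of its proper subsets has one. Every finite system without an integer solution contains such a subset.

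**Theorem 1** *Let $f_i:\mathbb R^n\to\mathbb R$, $i\in J$, be convex. Every irreducible integer infeasible subset of the system*

$$f_i(x)\le0,\quad i\in J,\quad x\in\mathbb Z^n, \tag{3}$$

*has at most $2^n$ constraints. In particular, if (3) is infeasible, it has an infeasible subsystem of at most $2^n$ constraints.*

*Proof* Number the constraints of the subset $1,\dots,r$, and disregard the others. By irreducibility, for each $i$ some integer point $w_i$ violates the $i$th constraint and no other. Let $S$ be the set of integer points in a bounded box containing $w_1,\dots,w_r$. Put $u_i=\max\{f_i,0\}$, and consider the finite system of linear inequalities in $\lambda\in\mathbb R^r$

$$\sum_{i=1}^r\lambda_i\,u_i(x)^2\ge1,\qquad x\in S. \tag{4}$$

Every $x\in S$ violates some constraint, so (4) holds when all $\lambda_i$ are large. Taking $x=w_i$ shows that every solution has $\lambda_i>0$ for each $i$, so the solution set contains no line. By Lemma 1, some solution $\lambda$ makes $r$ distinct inequalities of (4) tight.

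If $r>2^n$, two of these inequalities come from points $x,y\in S$ with $x\equiv y \pmod 2$. As the inequalities are distinct, $u_i(x)\ne u_i(y)$ for some $i$. The midpoint $z=(x+y)/2$ belongs to $S$. Since the functions $u_i$ are convex and nonnegative, and (4) is tight for $x$ and $y$,

$$1\le\sum_{i=1}^r\lambda_i\,u_i(z)^2\le\sum_{i=1}^r\lambda_i\left(\frac{u_i(x)+u_i(y)}2\right)^2=1-\sum_{i=1}^r\lambda_i\left(\frac{u_i(x)-u_i(y)}2\right)^2<1,$$

a contradiction. □

Since $\mathcal Q$-functions are convex, this proves [11, Theorem 4] in full. The rest of the section contains extensions and consequences.

Call a constraint of (3) *necessary* if some integer point violates it and no other constraint. Replacing 2 by another modulus, an idea that goes back to Bell [3], gives [11, Theorem 5].

**Theorem 2** *Let $f_i:\mathbb R^n\to\mathbb R$, $i\in J$, be convex, and let $\kappa\ge2$ be an integer. If (3) has more than $\kappa^n$ necessary constraints, then $\mathcal G$ contains $\kappa-1$ collinear points.*

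*Proof* Deleting an unnecessary constraint leaves $\mathcal G$ unchanged and keeps the necessary constraints necessary. So we may assume that there are $r>\kappa^n$ constraints, all necessary. Choose the points $w_i$ and the box as before, but let $S$ consist of the integer points of the box outside $\mathcal G$. For the same reasons as before, (4) has a positive solution $\lambda$ with $r$ distinct tight inequalities.

Two of these come from points $x\equiv y\pmod\kappa$. For $t=1/\kappa,\dots,(\kappa-1)/\kappa$, the points $z_t=(1-t)x+ty$ are distinct integer points of the box, and

$$\sum_{i=1}^r\lambda_i\,u_i(z_t)^2\le\sum_{i=1}^r\lambda_i\bigl((1-t)u_i(x)+tu_i(y)\bigr)^2=1-t(1-t)\sum_{i=1}^r\lambda_i\bigl(u_i(x)-u_i(y)\bigr)^2<1.$$

Hence $z_t\notin S$, which means that $z_t\in\mathcal G$. □

A standard passage to convex hulls (compare [2, Lemma 8]) gives Doignon's form of the theorem.

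**Corollary 1** *If finitely many convex subsets of $\mathbb R^n$ have no common integer point, then some at most $2^n$ of them have no common integer point.*

*Proof* Let $C_1,\dots,C_r$ be a minimal subfamily with no common integer point. We may assume that $r\ge2$. Choose integer points $w_i\in\bigcap_{j\ne i}C_j$, and let $f_i(x)$ be the distance from $x$ to the polytope $\operatorname{conv}\{w_j\mid j\ne i\}\subset C_i$. These functions are convex. The system $f_i(x)\le0$, $i=1,\dots,r$, has no integer solution, and $w_i$ satisfies all its constraints except the $i$th. Theorem 1 gives $r\le2^n$. □

Finally, we recover [11, Theorem 6] by the usual device of treating the objective as one more constraint.

**Corollary 2** *Let $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex, and suppose that the problem (1)–(2) is feasible and has a finite infimum $v$. Then there is a set $I\subset J$ with $|I|\le2^n-1$ such that*

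$$\inf\{f_0(x)\mid f_i(x)\le0,\ i\in I,\ x\in\mathbb Z^n\}=v. \tag{5}$$

*Both infima are attained if, in addition, $f_0(x)=\sum_{j=1}^k h_j(p_j(x))$, where each $h_j$ is nondecreasing and each $p_j$ is integer valued and bounded below on $\mathcal G$.*

*Proof* The convex sets $\{x\mid f_i(x)\le0\}$, $i\in J$, and $\{x\mid f_0(x)<v\}$ have no common integer point. By Corollary 1, the same holds for a subfamily of at most $2^n$ of them. This subfamily includes the last set, because $\mathcal G\ne\emptyset$. Let $I$ index its other members. The infimum in (5) is then at least $v$, and it is at most $v$ because $I\subset J$.

For attainment, note that every sequence of integers that is bounded below has a nondecreasing subsequence. A minimizing sequence in $\mathcal G$ therefore has a subsequence along which all the $p_j$, and hence $f_0$, are nondecreasing. Its first term has value $v$ and solves both problems. □

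If $f_0(x)=h(p(x))$ with $h$ increasing from $\mathbb R$ onto $\mathbb R$, then a lower bound for $f_0$ on $\mathcal G$ gives one for $p$. Thus Corollary 2 covers both types of objective function considered in [11].

*Remark* The bound $2^n$ cannot be lowered, as a standard example shows (see [13, Sect. 16.5]). For each $T\subset\{1,\dots,n\}$ take the constraint

$$\sum_{j\in T}(1-x_j)+\sum_{j\notin T}x_j\ge1 .$$

An integer point $x$ violates the constraint with $T=\{j\mid x_j\ge1\}$, and the incidence vector of $T$ violates only the constraint indexed by $T$. These $2^n$ constraints therefore form an irreducible integer infeasible subset.
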